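\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\LH}{\mathcal{L}_{\mathcal{H}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\disc}{disc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\bf\large Oracle properties of the adaptive BerHu estimator\\ for arbitrary error distributions}
\end{center}
\begin{center}
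Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
Lambert-Lacroix and Zwald proved that Huber's criterion with concomitant scale, combined with the adaptive BerHu penalty, has the oracle properties. They assumed a fixed number of covariates, a nonsingular limiting Gram matrix, and independent errors with a fixed symmetric law. We prove oracle properties for the same estimator when the errors are merely exchangeable. Their law may be asymmetric, discrete, without moments, and may change with $n$. The number of covariates may exceed $n$, and on well-conditioned designs $p_0$ relevant variables are selected consistently when $p_0\log p=o(n)$. The studentized estimator is asymptotically normal under one condition on the kinks of the loss. This condition cannot be omitted, but it holds for every error law once Huber's constant is slightly randomized. We also obtain the oracle properties for singular limiting Gram matrices, where the adaptive lasso can fail. Finally, we prove the grouping effect for Huber's loss, which had been left open.

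\section{Introduction}

A robust procedure is used because the law of the errors is unknown. Its guarantees should therefore depend on that law as little as possible. This paper examines how little is needed when the aim is to select the relevant variables of a linear model and to estimate their coefficients as well as if they had been known. These two requirements are the oracle properties of \cite{FL01}.

For least squares they are met by the adaptive lasso \cite{Zou06}. In \cite{LZ11} that penalty is combined with Huber's criterion with concomitant scale \cite{Hub81}. An $\ell_1$ penalty handles strongly correlated variables poorly, which motivated the elastic net \cite{ZH05} and the BerHu penalty of Owen \cite{Owe07}. Lambert-Lacroix and Zwald \cite{LZ12} made the latter adaptive. Their main result, Theorem~2 of \cite{LZ12}, gives its oracle properties with Huber's criterion. There the dimension is fixed, and the Gram matrix of the relevant variables has a nonsingular limit. The errors are independent with a fixed symmetric law, which charges every neighbourhood of $0$ and does not charge the kinks of the loss.

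Later work on robust selection lets the dimension grow, but still restricts the errors. Loh \cite{Loh17} treats symmetric errors with a loss whose scale is fixed in advance. Pan, Sun and Zhou \cite{PSZ21} allow asymmetry under a finite variance. In \cite{Loh21} an unknown scale is calibrated by Lepski's method, again under a finite variance. The rank-based method of \cite{WPBLW20} has a pivotal tuning parameter, and its theory uses a regular density. The estimation bounds of \cite{dOrsi21} need no moments, but use symmetry and a known scale. Without a penalty, Huber's criterion with concomitant is studied for a fixed law in \cite{Sil85}, and asymmetry is known not to affect the consistency of the slopes \cite{CW88}. The closest uniform limit theorems that we know, \cite{SZ04,OS10}, hold over contamination neighbourhoods of one law in fixed dimension. Exchangeability alone suffices for the exact test of \cite{LB21}, which does not select variables.

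In this paper we show that the estimator of \cite{LZ12} needs no assumption on the errors beyond exchangeability. The reason is that the equation for the concomitant scale keeps a fixed fraction of the residuals in the quadratic part of the loss. The estimator thus supplies the curvature that is usually assumed, and the random events needed for selection involve only the ranks of the errors. Theorem~\ref{th:main} gives selection consistency and asymptotic normality along arbitrary sequences of error laws, in growing dimension. It contains the theorem of \cite{LZ12}, with fewer conditions on the tuning parameters (Corollary~\ref{cor:fixed}). Theorem~\ref{th:sing} covers singular limiting Gram matrices, the situation for which the BerHu penalty was designed.

Section~2 recalls the estimator and establishes its grouped effect. Section~3 states the oracle properties. Section~4 shows by an example that the condition used for normality is needed. The proofs are in the Appendix.

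\section{The BerHu penalty with Huber's criterion}

\subsection{The estimator}

We observe
\[
y_i=\alpha^*+\mathbf{x}_i^T\beta^*+e_i,\qquad i=1,\dots,n,
\]
where the $\mathbf{x}_i\in\R^p$ are deterministic and $\sum_i\mathbf{x}_i=0$. The design matrix $X$ has columns $X_1,\dots,X_p$. Let $\CA=\{j:\beta^*_j\ne0\}$ and $p_0=|\CA|$. We write $\|\cdot\|$ for the Euclidean norm and for the operator norm.

Huber's function $\mathcal{H}_M(x)$ equals $x^2$ for $|x|\le M$ and $2M|x|-M^2$ otherwise. The BerHu function $\mathcal{B}_L(x)$ equals $|x|$ for $|x|\le L$ and $(x^2+L^2)/(2L)$ otherwise. Put
\begin{align*}
\LH(\alpha,\beta,s)&=ns+s\sum_{i=1}^n\mathcal{H}_M\Big(\frac{y_i-\alpha-\mathbf{x}_i^T\beta}{s}\Big),\\
P(\beta,\tau)&=\tau\sum_{j=1}^p\Big(\frac1{w_j}+w_j\mathcal{B}_L\Big(\frac{\beta_j}{\tau}\Big)\Big),
\end{align*}
with the values at $s=0$ and $\tau=0$ defined as limits. For $\lambda_n>0$, the estimator $(\hat\alpha,\hat\beta,\hat s,\hat\tau)$ is any measurable minimizer of the convex function
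\[
Q=\LH(\alpha,\beta,s)+\lambda_nP(\beta,\tau),\qquad s\ge0,\ \tau\ge0 .
\]
The weights $w_j\in(0,\infty]$ may depend on the data in any way. The usual choice is $w_j=|\tilde\beta_j|^{-\gamma}$, with $\tilde\beta$ an initial estimator. A variable of infinite weight is removed from $Q$ and receives the coefficient $0$.

\subsection{Optimality conditions}

Let $\psi(x)=\max(-M,\min(x,M))$, with the convention $\psi(x/0)=M\sign(x)$ and $\sign(0)=0$. We call $g\in[-M,M]^n$ a \emph{score of $x\in\R^n$ at scale $s\ge0$} if $g_i=\psi(x_i/s)$ whenever $(x_i,s)\ne(0,0)$. Direct computation gives
\begin{align*}
s\mathcal{H}_M(x/s)&=\max_{|g|\le M}\,(2gx-sg^2),\\
\tau w\mathcal{B}_L(x/\tau)&=\sup_{v\in\R}\Big\{vx-\frac{L\tau}2\Big(\frac{v^2}{w}-w\Big)_+\Big\}.
\end{align*}
Hence $(\alpha,s)$ and $\tau$ are Lagrange multipliers for the sets
\begin{align*}
\CG&=\Big\{g\in[-M,M]^n:\ \sum_ig_i=0,\ \|g\|^2\le n\Big\},\\
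\CD&=\Big\{v:\ \sum_j\Big(\frac{v_j^2}{w_j}-w_j\Big)_+\le\frac2L\sum_j\frac1{w_j}\Big\}.
\end{align*}
Slater's condition holds at the origin, so
\begin{equation}\label{eq:dual}
\min_{\alpha,s}\LH=2\max_{g\in\CG}\ip{g}{y-X\beta},\qquad
\Omega(\beta):=\min_\tau P(\beta,\tau)=\max_{v\in\CD}\ip{v}{\beta}.
\end{equation}
Consequently, for every minimizer of $Q$ there are a score $\hat g\in\CG$ of the residuals at scale $\hat s$ and a vector $\hat v\in\CD$ such that
\begin{equation}\label{eq:kkt}
2X^T\hat g=\lambda_n\hat v,\qquad \ip{\hat v}{\hat\beta}=\Omega(\hat\beta),\qquad \hat s\,(n-\|\hat g\|^2)=0 .
\end{equation}
For $\beta\neq0$, the optimal $\tau$ in \eqref{eq:dual} is the positive root of
\begin{equation}\label{eq:tau}
\sum_jw_j\Big(\frac{\beta_j^2}{L^2\tau^2}-1\Big)_+=\frac2L\sum_j\frac1{w_j},
\end{equation}
and every optimal $v$ satisfies
\begin{equation}\label{eq:v}
v_j=w_j\sign(\beta_j)\max\Big(1,\frac{|\beta_j|}{L\tau}\Big)\ \text{ if }\beta_j\ne0,\qquad |v_j|\le w_j\ \text{ if }\beta_j=0 .
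\end{equation}
Let $\hat\pi$ be the fraction of residuals whose absolute value is at most $M\hat s$. Since $\|\hat g\|^2\le n$, we have $\hat\pi\ge1-M^{-2}$ for all data.

\subsection{The grouped effect}

Theorem~1 of \cite{LZ12} bounds the difference between the coefficients of two correlated variables under the least squares loss. The case of Huber's loss is posed there as an open question. Conditions \eqref{eq:kkt} settle it.

\begin{theorem}\label{th:group}
Suppose that $\hat\beta\ne0$, and put $c_j=\min(1,|\hat\beta_j|/(L\hat\tau))$. For all variables $j,k$ of finite weight,
\begin{align*}
|w_j\hat\beta_j-w_k\hat\beta_k|&\le\frac{2L\hat\tau\sqrt n}{\lambda_n}\,\|c_jX_j-c_kX_k\|\\
&\le\frac{2L\hat\tau\sqrt n}{\lambda_n}\sqrt{\|X_j\|^2+\|X_k\|^2-2c_jc_kX_j^TX_k}.
\end{align*}
\end{theorem}

The last expression is the bound of \cite{LZ12} with $\sqrt n$ in place of $\|y\|$, a factor which a single outlier can make arbitrarily large.

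\section{Oracle Properties}

The quantities $p$, $X$, $\beta^*$ and the law of the errors may all depend on $n$. The constant $L$ is fixed. Huber's constant $M$ lies in a fixed interval $[M_0,M_1]\subset(1,\infty)$. It is either deterministic or drawn independently of the errors.

Let $\CE$ be the column space of $X_\CA$, let $r\ge1$ be its dimension, and let $\Pi$ be the orthogonal projector onto it. Let $\sigma_n$ be the smallest nonzero singular value of $X_\CA$. Put
\[
h=\max_i\Pi_{ii},\qquad \nu=\sup_{z\in\CE\setminus\{0\}}\frac{\|z\|}{\|z\|_1},
\]
\[
\delta_n=\frac{\lambda_n}{2\sigma_n}\Big(\sum_{j\in\CA}w_j^2+\frac2L\max_{j\in\CA}w_j\sum_{k=1}^p\frac1{w_k}\Big)^{1/2}.
\]
We have $h\ge r/n$. For $z\in\CE$ we have $\|z\|_\infty\le\sqrt h\|z\|$, and so $\nu\le\sqrt h$. Our assumptions are as follows.
\begin{description}
\item[(N)] The vector $(e_1,\dots,e_n)$ is exchangeable.
\item[(D)] Either $rh\to0$, or $n\nu^2=O(1)$ and $r/n\to0$.
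\item[(W1)] $\delta_n=O_P(\sqrt r)$.
\item[(W2)] $\sqrt{r+\log p}\ \max_{j\notin\CA}\|X_j\|/(\lambda_nw_j)\to0$ in probability.
\end{description}
The size of the noise is measured without moments. Let $q_n(t)$ be the length of the shortest closed interval that contains at least $tn$ of the errors. Fix $t_1\in(M_1^2/(1+M_1^2),1)$ and write $q_n=q_n(t_1)$. For $M_1=1.4$ one can take $t_1=2/3$. The restriction on $t_1$ corresponds to the breakdown point $1/(1+M^2)$ of Huber's location-scale estimator \cite{Hub81}. For independent errors with any fixed law, $q_n=O_P(1)$.

Asymptotic normality also depends on the number of errors close to the kinks of $\psi$. Call \emph{window} an interval $W=[a-c,a+c]$ with $c>0$. For a law $F$ on $\R$, put
\[
Y_W(x)=\max\Big(-1,\min\Big(\frac{x-a}c,1\Big)\Big),\qquad \mu_k(W)=\int Y_W^k\,dF,
\]
\[
D_F(x)=\sup_{W\ni x}\{\mu_2(W)-2|\mu_1(W)|\}.
\]
Huber's location-scale equations read $\mu_1=0$ and $\mu_2=M^{-2}$. Roughly speaking, $D_F(x)$ is the value of $M^{-2}$ at which $x$ is an endpoint of their solution. It does not depend on $M$. With $F_n$ the empirical law of the errors, let
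\[
\Delta_n(\eta)=\frac1n\#\{i:|D_{F_n}(e_i)-M^{-2}|\le\eta\}.
\]
\begin{description}
\item[(K)] There is a deterministic sequence $\eps_n\to0$ such that $rh\log(\mathrm{e}/h)=o(\eps_n^2)$ and $\max_{1\le k\le r}k\,\Delta_n(\eps_n/k)\to0$ in probability.
\end{description}
For $j\in\CA$, let $\rho_j$ be the distance from $X_j$ to the span of the other columns of $X_\CA$.

\begin{theorem}\label{th:main}
Assume {\bf(N)}, {\bf(D)}, {\bf(W1)} and {\bf(W2)}.
\begin{itemize}
\item[(i)] Sparsity and rate. With probability tending to $1$, $\hat\beta_j=0$ for all $j\notin\CA$ and $\hat s\le Cq_n$, where $C$ depends only on $M_1$ and $t_1$. Moreover
\[
\|X(\hat\beta-\beta^*)\|\le\hat s\,O_P(\sqrt r).
\]
\item[(ii)] Consistency in variable selection. If $X_\CA$ has full column rank and $q_n\sqrt r=o_P(\min_{j\in\CA}\rho_j|\beta_j^*|)$, then $\PP[\sign\hat\beta=\sign\beta^*]\to1$.
\item[(iii)] Asymptotic normality. If $\delta_n=o_P(1)$ and {\bf(K)} holds, then
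\begin{equation}\label{eq:exp}
\hat\pi\,X(\hat\beta-\beta^*)=\hat s\,(Z_n+R_n),\qquad \|R_n\|=o_P(1),
\end{equation}
with probability tending to $1$. Here $Z_n\in\CE$ and $\ip{b_n}{Z_n}\to_d\mathcal{N}(0,1)$ for every deterministic sequence of unit vectors $b_n\in\CE$. In this case $\sqrt r$ may be replaced by $\sqrt{\log(2r)}$ in (ii).
\end{itemize}
\end{theorem}

The proof shows that the unpenalized estimator computed on the true model also satisfies \eqref{eq:exp}, with the same $Z_n$. The value $\hat s=0$ can occur when many errors coincide, and then (i) says that $X\beta^*$ is recovered exactly.

Condition {\bf(K)} can be ensured without knowing anything about the errors. To state this, call $F$ \emph{regular} for $M$ if some window $W^*=[a^*-Ms^*,a^*+Ms^*]$ satisfies $\mu_1=0$ and $\mu_2=M^{-2}$, has no atom of $F$ as an endpoint, and has at least two points of the support of $F$ in its interior.

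\begin{proposition}\label{pr:K}
Suppose that $rh\log(\mathrm{e}/h)\to0$. Then {\bf(K)} holds in each of the following cases.
\begin{itemize}
\item[(a)] The errors are arbitrary, and $M$ has a density bounded by $f_n$, where $f_n^2\,rh\log(\mathrm{e}/h)\to0$.
\item[(b)] The errors are independent with an arbitrary fixed law $F$, $r$ is bounded, and $M$ is fixed outside a countable set that depends only on $F$.
\item[(c)] The errors are independent with a fixed law $F$ that is regular for the fixed value $M$, and either $r$ is bounded or $F$ has a bounded density.
\end{itemize}
Every continuous law is regular for every $M>1$.
\end{proposition}

Take for instance $M$ uniform on $[1.3,1.4]$. Theorem~\ref{th:main} then applies along every sequence of exchangeable laws for which the conditions on the weights hold, so its conclusions are uniform in the law. In particular, the intervals
\begin{equation}\label{eq:wald}
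c^T\hat\beta_\CA\pm1.96\,(\hat s/\hat\pi)\sqrt{c^T(X_\CA^TX_\CA)^{-1}c}
\end{equation}
have asymptotic coverage at least $95\%$. When $h=O(p_0/n)$, the dimension condition is implied by $p_0^2\log n=o(n)$. Huber's computation of the bias under asymmetric errors \cite{Hub73} suggests that only the logarithm could be removed; we do not prove this.

We now return to the setting of \cite{LZ12}. Put $w_j^*=|\beta_j^*|^{-\gamma}$ for $j\in\CA$. Let $\tau^*$ solve \eqref{eq:tau} for $\beta^*$ and $w^*$, with the sums restricted to $\CA$.

\begin{corollary}\label{cor:fixed}
Let $p$, $\beta^*\ne0$ and $\gamma>0$ be fixed. Suppose that $\max_i\|\mathbf{x}_i\|/\sqrt n\to0$ and $X^TX/n\to V$, where the block $V_{1,1}$ of $V$ indexed by $\CA$ is nonsingular. Let $w_j=|\tilde\beta_j|^{-\gamma}$ with $\tilde\beta$ root-$n$-consistent. Let $\lambda_n/\sqrt n\to0$ and $\lambda_nn^{(\gamma-1)/2}\to\infty$.
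\begin{itemize}
\item[(a)] If {\bf(N)} holds and $q_n=O_P(1)$, then $\PP[\sign\hat\beta=\sign\beta^*]\to1$, $\hat\beta-\beta^*=O_P(n^{-1/2})$ and $\hat\tau-\tau^*=O_P(n^{-(\gamma\wedge1)/2})$.
\item[(b)] If $M$ is fixed and the errors are independent with a fixed regular law, then
\begin{multline*}
\sqrt n\,\big(\hat\alpha-\alpha^*-a^*,\ \hat s-s^*,\ \hat\beta_\CA-\beta^*_\CA\big)\\
\to_d\mathcal{N}\Big(0,\ \mathrm{diag}\big(H^{-1}\Sigma H^{-1},\ (s^*/\pi^*)^2V_{1,1}^{-1}\big)\Big).
\end{multline*}
Here $T=(e_1-a^*)/s^*$, $\pi^*=\PP[|T|\le M]$, $\Sigma$ is the covariance matrix of $(\psi(T),\psi(T)^2/2)$, and
\[
H=\frac1{s^*}\,\E\Big[\begin{pmatrix}1&T\\T&T^2\end{pmatrix}\one_{|T|\le M}\Big].
\]
\end{itemize}
\end{corollary}

The limiting variance in Theorem~2 of \cite{LZ12} is defined only if $s^*>0$ and $\E[T^2\one_{|T|\le M}]>0$. With the other hypotheses made there, this makes the law regular with $a^*=0$. Corollary~\ref{cor:fixed} therefore contains that theorem. The conditions $\gamma>1/3$, $\lambda_n\to\infty$ and $\lambda_n/n^\gamma\to0$ are not needed. When they hold, the rate in (a) implies the statement $\sqrt{\lambda_n}(\hat\tau-\tau^*)\to0$ of \cite{LZ12}.

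So far the quadratic part of the penalty has played no role. It matters when correlations between relevant variables tend to $1$, so that $V_{1,1}$ is singular.
\begin{description}
\item[(S)] Every $u\in\ker V_{1,1}$ is supported in $\{j:|\beta_j^*|>L\tau^*\}$ and satisfies $\sum_jw_j^*\beta_j^*u_j=0$.
\end{description}

\begin{theorem}\label{th:sing}
Let $\CA\neq\emptyset$, $\beta_\CA^*$ and $\gamma$ be fixed, and let $p$ be arbitrary. Suppose that $h\to0$ and that $V_n=X_\CA^TX_\CA/n$ tends to a possibly singular matrix $V_{1,1}$. Assume {\bf(N)}, {\bf(W2)}, {\bf(S)}, and that $q_n$ and $1/q_n(1-M_0^{-2})$ are $O_P(1)$. Assume finally that $\sum_{j\notin\CA}1/w_j=o_P(1)$ and
\[
\lambda_n\to\infty,\quad \frac{\lambda_n}{\sqrt n}\to0,\quad \lambda_n\Big(\|V_n-V_{1,1}\|+\max_{j\in\CA}|w_j-w_j^*|\Big)=O_P(1).
\]
Then $\hat\beta\to\beta^*$ in probability and $\PP[\sign\hat\beta=\sign\beta^*]\to1$. If {\bf(K)} also holds, then
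\[
\sqrt n\,(\hat\pi/\hat s)\,V_n(\hat\beta_\CA-\beta^*_\CA)\to_d\mathcal{N}(0,V_{1,1}).
\]
\end{theorem}

Consider the block model of \cite{ZH05}, which is simulated in \cite{LZ12}, and let the correlations within groups tend to $1$ at any rate. Its nonzero coefficients are equal, so by \eqref{eq:tau} they all exceed $L\tau^*$. The kernel consists of contrasts within groups, so {\bf(S)} holds. The adaptive lasso has no such guarantee. If $X_1=X_2$ and $w_1<w_2$, all its solutions have $\hat\beta_2=0$, however close the two weights are.

It remains to provide weights when $p>n$. The lasso version of Huber's criterion \cite{Owe07} does this. As for the square-root lasso \cite{BCW11}, its tuning parameter does not involve the noise. We use an $\ell_1$ restricted eigenvalue condition, as in \cite{Wang13}.

\begin{proposition}\label{pr:pilot}
Assume {\bf(N)}, $p\to\infty$, $p_0\log p=o(n)$ and $\max_j\|X_j\|\le\sqrt n$. Suppose that, for a fixed $\kappa>0$, $\|Xu\|_1\ge\kappa n\|u\|$ whenever $\|u_{\CA^c}\|_1\le3\|u_\CA\|_1$. Let $\tilde\beta$ be obtained by minimizing $\LH+24M\sqrt{n\log p}\,\|\beta\|_1$. Then, for a constant $C$ and with probability tending to $1$,
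\[
\|\tilde\beta-\beta^*\|\le Cq_n\sqrt{p_0\log p/n}.
\]
\end{proposition}

Suppose in addition that $\|X_\CA\|=O(\sqrt n)$, that $q_n=O_P(1)$, and that the nonzero $|\beta_j^*|$ stay between two positive constants. Then $n\nu^2=O(1)$ and $\rho_j\ge\sigma_n\ge\kappa\sqrt n$. Take $w_j=|\tilde\beta_j|^{-\gamma}$ with $\gamma=\log n$, and $\lambda_n=\ell_n^{\gamma}$, where $\ell_n\to0$ and $p_0\log p/n=o(\ell_n^2)$. With probability tending to $1$, $\delta_n\le(C\ell_n)^\gamma$ and $\min_{j\notin\CA}\lambda_nw_j\ge n^2$. Hence {\bf(W2)} holds, $\delta_n=o_P(1)$, and selection is consistent in the whole range $p_0\log p=o(n)$. If $p_0\log p\le n^{1-c}$ for some $c>0$, one may instead take $\lambda_n=1$ and a fixed $\gamma\ge2/c$.

These results have two limitations. Exchangeability excludes errors whose law depends on $\mathbf{x}_i$, which \cite{PSZ21} allows. Also, the initial estimator is only guaranteed to detect coefficients larger than $q_n\sqrt{p_0\log p/n}$. Under their assumptions on the errors, \cite{Loh17,PSZ21} reach the order $\sqrt{\log p/n}$.

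\section{An example with mass at the kinks}

Condition {\bf(K)} cannot be removed from Theorem~\ref{th:main} for a deterministic $M$. Take the customary value $M=1.345$, put $b=\sqrt{2-M^2}$, and let $n$ be a multiple of $4$. Let the errors be a uniformly random arrangement of $n/4$ copies of each of $-M,-b,b,M$. There is one covariate, equal to $1$ for half of the observations and to $-1$ for the others. Take $\beta^*=w_1=\lambda_n=1$. All the assumptions of Theorem~\ref{th:main} hold except {\bf(K)}.

\begin{proposition}\label{pr:ex}
In this example $\sqrt n\,\hat\pi(\hat\beta-\beta^*)/\hat s$ converges in law to a centered normal variable with standard deviation $(12-3M^2)/(12-4M^2)\approx1.38$.
\end{proposition}

The interval \eqref{eq:wald} thus has a limiting coverage of about $84\%$. By Proposition~\ref{pr:K}, drawing $M$ uniformly in $[1.345,\,1.345+n^{-1/3}]$ restores the nominal level for the same errors.

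\section{Appendix}

\subsection{Proof of Theorem~\ref{th:group}}

We subtract two optimality conditions, as in \cite{ZH05,LZ12}. By \eqref{eq:v} and \eqref{eq:kkt},
\[
w_j\hat\beta_j=L\hat\tau c_j\hat v_j=(2L\hat\tau/\lambda_n)\,c_jX_j^T\hat g .
\]
The first inequality follows from $\|\hat g\|\le\sqrt n$, and the second from $c_j,c_k\le1$. $\blacksquare$

\subsection{Proof of Theorem~\ref{th:main}}\label{ss:main}

Rank the errors, breaking ties at random. Let $\CF$ be generated by $M$ and the order statistics. By {\bf(N)}, the ranks form a uniform permutation independent of $\CF$. After enlarging the probability space, they are the ranks of independent uniform variables $U_1,\dots,U_n$ on $[0,1]$, independent of $\CF$. A \emph{block} is a set of indices with consecutive ranks. The indices of the errors that lie in an interval form a block. The letters $c,C$ denote positive constants that do not depend on $n$ or on the law of the errors. The lemmas used below are proved in Section~\ref{ss:lemmas}.

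Let $\phi_1,\dots,\phi_n\in\R^r$ be the rows of a matrix whose columns are an orthonormal basis of $\CE$. Then $\sum_i\phi_i=0$, $\sum_i\phi_i\phi_i^T=I$ and $\|\phi_i\|^2=\Pi_{ii}$. Let $J$ range over all blocks, and $f$ over all vectors of $[-M,M]^n$ that are nondecreasing along the ranks. Lemma~\ref{le:rank} gives
\begin{gather}
\Xi_0:=\sup_{f,J}\|\Pi(f\one_J)\|=O_P(\sqrt r),\qquad
\sup_f\max_{j:X_j\neq0}\frac{|X_j^Tf|}{\|X_j\|}=O_P(\sqrt{\log 2p}),\label{eq:noise}\\
\sup_f\|\Pi f\|_\infty=O_P\big(\sqrt{h\log(\mathrm{e}r/h)}\big),\label{eq:sup}\\
\Gamma:=\max_J\Big\|\sum_{i\in J}\phi_i\phi_i^T-\frac{|J|}nI\Big\|=O_P(\sqrt{h\log2r}).\label{eq:gamma}
\end{gather}
For \eqref{eq:sup}, apply the tail bound of the lemma to the rows of $\Pi$, and use $\sum_i\exp(-t^2/(8\Pi_{ii}))\le(r/h)\exp(-t^2/(8h))$ for $t^2\ge8h$. For \eqref{eq:gamma}, apply part (a) of the lemma to $A_i=\phi_i\phi_i^T-I/n$. These matrices satisfy $\|\sum_iA_i^2\|\le h$. For independent random signs $\xi_i$, Theorem~4.1.1 of \cite{Tro15} gives $\E\|\sum_i\xi_iA_i\|\le(2\log(2r)\|\sum_iA_i^2\|)^{1/2}$.

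A \emph{configuration} is a quadruple $(z,a,s,g)$ in which $g$ is a score of $e-a\one-z$ at scale $s$ and $\|g\|^2\le n$. To it we attach the vector $\tilde g_i=\psi((e_i-a)/s)$, which is nondecreasing along the ranks. By monotonicity, $z_i(\tilde g_i-g_i)\ge0$ for every $i$. When $s>0$ we write $d=z/s$, and then $|\tilde g_i-g_i|\le|d_i|$.

\medskip
{\bf Step 1.} Let $\Xi=O_P(\sqrt r)$. We show that, with probability tending to $1$, every configuration with $z\in\CE$ and $\ip{z}{\tilde g-g}\le\Xi\|z\|$ satisfies
\begin{equation}\label{eq:step1}
\|z\|_1\le C\nu\Xi\,ns,\qquad \|z\|\le C\Xi s .
\end{equation}
Under {\bf(D)} we have $\nu\sqrt r\to0$, so $\nu\Xi=o_P(1)$. Lemma~\ref{le:curv} applies to $\CE$, because $\omega(\CE)\le\nu\,\E\|\Pi\xi\|\le\nu\sqrt r$. For $z\ne0$ it gives
\[
c\min\big(1,\|z\|_1/(ns)\big)\le\nu\Xi .
\]
When $\nu\Xi<c$, this forces $s>0$ and the first bound. The second bound follows if $n\nu^2=O(1)$, since $\|z\|\le\nu\|z\|_1$.

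Suppose instead that $rh\to0$. Put $m=(1+M_0)/2$, $m'=(m+M_0)/2$ and $\theta=1-m^{-2}$. At least $\theta n$ indices have $|g_i|\le m$, that is $|e_i-a-z_i|\le ms$. By the first bound, only $o_P(n)$ indices have $|d_i|>m'-m$. So the block $J=\{i:|e_i-a|\le m's\}$ has at least $\theta n/2$ elements. By \eqref{eq:gamma}, $\sum_Jd_i^2\ge\theta\|d\|^2/4$. For $i\in J$ we have $|\tilde g_i-g_i|\ge\min(|d_i|,M_0-m')$. Therefore
\[
\Xi\|d\|\ge\ip{d}{\tilde g-g}\ge\frac\theta4\|d\|^2\min\Big(1,\frac{M_0-m'}{\sqrt h\|d\|}\Big).
\]
Since $\sqrt h\,\Xi=o_P(1)$, we obtain $\|d\|\le4\Xi/\theta$.

\medskip
{\bf Step 2.} We exclude the irrelevant variables by a primal-dual argument \cite{Wai09}, modified to cover $\hat s=0$. For $\eta>0$, let $(\alpha,\beta,s,\tau)$ minimize $Q$ under the constraints $\beta_{\CA^c}=0$ and $s\ge\eta$. Let $g$ be the score of its residuals. The optimality conditions give $g\in\CG$ and some $v\in\CD$ with
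\[
2X_\CA^Tg=\lambda_nv_\CA,\qquad \ip v\beta=\Omega(\beta),\qquad (s-\eta)(n-\|g\|^2)=0 .
\]
The constrained minimum is therefore
\begin{equation}\label{eq:value}
2\ip g{y-X\beta}+s(n-\|g\|^2)+\lambda_n\ip v\beta\le2\ip gy+n\eta .
\end{equation}
Since $v_j^2\le w_j^2+w_j(v_j^2/w_j-w_j)_+$ and $v\in\CD$, we have $\|\Pi g\|\le\|X_\CA^Tg\|/\sigma_n\le\delta_n$. So Step~1 applies to $z=X(\beta-\beta^*)$ and $a=\alpha-\alpha^*$, with $\Xi=\Xi_0+\delta_n$. By \eqref{eq:noise}, uniformly in $j$ and $\eta$,
\[
|X_j^Tg|\le|X_j^T\tilde g|+\|X_j\|\|d\|\le\|X_j\|\,O_P(\sqrt{r+\log p}).
\]
By {\bf(W2)}, with probability tending to $1$ we have $4|X_j^Tg|\le\lambda_nw_j$ for all $j\notin\CA$ and all $\eta$.

Define $v'$ by $v'_\CA=v_\CA$ and $v_j'=w_j\sign(\hat\beta_j)$ for $j\notin\CA$. Then $v'\in\CD$, and \eqref{eq:dual} gives
\[
\min Q\ge2\ip g{y-X\hat\beta}+\lambda_n\ip{v'}{\hat\beta}\ge2\ip gy+\frac{\lambda_n}2\sum_{j\notin\CA}w_j|\hat\beta_j| .
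\]
Compare this with \eqref{eq:value} and let $\eta\to0$. It follows that $\hat\beta_{\CA^c}=0$.

\medskip
{\bf Step 3.} From now on $z=X(\hat\beta-\beta^*)\in\CE$, $\hat a=\hat\alpha-\alpha^*$, and the configuration is $(z,\hat a,\hat s,\hat g)$. As above $\|\Pi\hat g\|\le\delta_n$, so \eqref{eq:step1} holds. Lemma~\ref{le:scale} then gives $\hat s\le Cq_n$, which completes (i). Part (ii) follows from $\rho_j|\hat\beta_j-\beta_j^*|\le\|z\|$.

\medskip
{\bf Step 4.} We linearize the score. If $\hat s=0$, then $z=0$ and \eqref{eq:exp} holds with $R_n=0$. So assume $\hat s>0$. Put
\[
\hat W=[\hat a-M\hat s,\hat a+M\hat s],\qquad x=\|d\|_\infty,\qquad \bar h=h\log(\mathrm{e}/h).
\]
Thus $\tilde g_i=MY_{\hat W}(e_i)$. Since $rh\to0$, the bounds \eqref{eq:sup} and \eqref{eq:gamma} are both $O_P(\bar h^{1/2})$. For a window $W$ let
\[
\disc(W)=|\mu_2(W)-M^{-2}|+2|\mu_1(W)|,
\]
with the moments computed under $F_n$.

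Consider the translates $W=\hat W+t$ with $|t|\le\|z\|_\infty$. They satisfy $|Y_W(e_i)-\hat g_i/M|\le2x$ for all $i$. The vector $\hat g/M$ has mean $0$ and mean square $M^{-2}$, so $\disc(W)\le8x$. Let $J_-$ be the block of errors that lie in all these translates, and $J_+$ the block of errors that lie in at least one. By Lemma~\ref{le:win}(c),
\[
|J_+\setminus J_-|\le n\Delta_n(8x).
\]
Now $\tilde g_i-\hat g_i=\chi_id_i$, where $\chi_i=\int_0^1\one\{e_i-tz_i\in\hat W\}\,dt$. We have $\one_{J_-}\le\chi\le\one_{J_+}$ and $|J_-|\le n\hat\pi\le|J_+|$. The eigenvalues of $\sum_i\chi_i\phi_i\phi_i^T$ therefore lie within $\Gamma+\Delta_n(8x)$ of $\hat\pi$. Hence $R'=\hat\pi d+\Pi\hat g-\Pi\tilde g$ satisfies
\begin{equation}\label{eq:lin}
\|R'\|\le(\Gamma+\Delta_n(8x))\,\|d\| .
\end{equation}

Let $\zeta_n=o_P(1)$ be the maximum in {\bf(K)}. For $0\le\eta\le\eps_n$, the choice $k=\min(r,\lfloor\eps_n/\eta\rfloor)$ gives
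\[
\Delta_n(\eta)\le\zeta_n(2\eta/\eps_n+1/r).
\]
This applies to $\eta=8x$, because $x\le\sqrt h\|d\|=O_P(\sqrt{rh})=o_P(\eps_n)$. Since $R'$ and $\Pi\hat g$ belong to $\CE$, we deduce from \eqref{eq:sup} and \eqref{eq:lin} that
\[
\hat\pi x\le\|\Pi\tilde g\|_\infty+\sqrt h\,(\delta_n+\|R'\|)\le O_P(\bar h^{1/2})+o_P(1)\,x .
\]
As $\hat\pi\ge1-M_0^{-2}$, this gives $x=O_P(\bar h^{1/2})$. Using $r\bar h=o(\eps_n^2)$, we conclude that
\begin{equation}\label{eq:small}
\sqrt r\,\Delta_n(8x)=o_P(1),\qquad \|R'\|=o_P(1).
\end{equation}

For $j\in\CA$ we can write $\rho_j(\hat\beta_j-\beta_j^*)=\ip{b_j}z$ with a deterministic unit vector $b_j\in\CE$, provided $X_\CA$ has full rank. Lemma~\ref{le:rank} gives $\max_j|\ip{b_j}{\tilde g}|=O_P(\sqrt{\log2r})$. With \eqref{eq:small}, this proves the last assertion of (iii).

\medskip
{\bf Step 5.} We replace $\hat W$ by a window that does not depend on the ranks. We have
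\[
\sum_i\tilde g_i=\sum_i\chi_id_i,\qquad \sum_i\tilde g_i^2-n=2\sum_i\chi_id_i\tilde g_i-\sum_i\chi_i^2d_i^2 .
\]
The last sum is $O_P(r)$. In the other two sums on the right, the block $J_-$ contributes at most $\Xi_0\|d\|=O_P(r)$. Thus
\begin{equation}\label{eq:disc}
\disc(\hat W)\le O_P(r/n)+\frac Cn\sum_{i\in J_+\setminus J_-}|d_i| .
\end{equation}
The right side is at most $O_P(h)+Cx\Delta_n(8x)$, which is $o_P(\eps_n/r)$ by \eqref{eq:small}. So, with probability tending to $1$, either $\hat s=0$ or $\hat W$ belongs to the $\CF$-measurable family $\CW=\{W:\disc(W)<\eps_n/r\}$.

If $\CW$ is not empty, it contains windows with rational endpoints. Let $W_0$ be the first of them in a fixed enumeration, and put $g_i^0=MY_{W_0}(e_i)$. If $\CW$ is empty, let $g_i^0=\pm1$ according to the parity of the rank of $e_i$. Define $Z_n=\Pi g^0$. The bound of Lemma~\ref{le:equi} for $\eta=\eps_n/r$ is at most $C(\eps_n+\zeta_n)$. Hence $\|\Pi\tilde g-Z_n\|=o_P(1)$ on $\{\hat s>0\}$, and
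\begin{equation}\label{eq:final}
\|\hat\pi d+\Pi\hat g-Z_n\|=o_P(1).
\end{equation}
Since $\|\Pi\hat g\|\le\delta_n$, this gives \eqref{eq:exp}.

Given $\CF$, the vector $g^0$ is a uniform permutation of a fixed vector. That vector is bounded by $M$, with mean $o(1)$ and mean square $1+o(1)$. We use Bolthausen's theorem \cite{Bol84}. Let an array $(c_{ik})$ have zero row and column sums, with $\sum c_{ik}^2=n-1$. The theorem says that its sum along a uniform permutation is within Kolmogorov distance $Cn^{-1}\sum|c_{ik}|^3$ of $\mathcal{N}(0,1)$. A unit vector $b\in\CE$ has zero sum and $\sum_i|b_i|^3\le\sqrt h$. So $\ip b{Z_n}=\ip b{g^0}$ has conditional variance $1+o(1)$, and its standardized conditional law is within $C\sqrt h$ of $\mathcal{N}(0,1)$. $\blacksquare$

\subsection{Proof of Proposition~\ref{pr:K}}

(a) We use the Hardy--Littlewood maximal inequality. For a probability measure $m$ on $\R$, the set of $t$ with $\sup_{\eta>0}m([t-\eta,t+\eta])/\eta>K$ has Lebesgue measure at most $6/K$. Apply this, given the errors, to the empirical law of the $D_{F_n}(e_i)$. The variable $M^{-2}$ has a density bounded by $Cf_n$, so $\sup_\eta\Delta_n(\eta)/\eta=O_P(f_n)$. It remains to choose $\eps_n$ with $r\bar h=o(\eps_n^2)$ and $f_n\eps_n\to0$.

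(b) Let $K_n=O_P(n^{-1/2})$ be the Kolmogorov distance between $F_n$ and $F$. The functions $Y_W$ and $Y_W^2$ have total variation $2$, so $|D_{F_n}-D_F|\le6K_n$. Hence
\begin{equation}\label{eq:Delta}
\Delta_n(\eta)\le F_n\{|D_F-M^{-2}|\le\eta+6K_n\}.
\end{equation}
For all but countably many $M$ we have $F\{D_F=M^{-2}\}=0$. The law of large numbers then gives $\Delta_n(\eps_n)=o_P(1)$ for every $\eps_n\to0$.

(c) By Lemma~\ref{le:reg}(a) and Lemma~\ref{le:win}(c), for small $\eta$ the set $\{|D_F-M^{-2}|\le\eta\}$ lies within distance $C\eta$ of the endpoints of $W^*$. Here $C$ depends on $F$. For bounded $r$ we conclude as in (b). For a bounded density, \eqref{eq:Delta} gives $\Delta_n(\eta)\le C(\eta+K_n)$. Moreover $rK_n=o_P(1)$, because $r^2/n\le rh\to0$.

Finally, let $F$ be continuous. The function
\[
(a,s)\mapsto\int\{s+s\mathcal{H}_M((x-a)/s)-2M|x|\}\,dF(x)
\]
is finite, continuous and convex on $\R\times[0,\infty)$. It is coercive, since its recession function $s+s\mathcal{H}_M(a/s)$ is positive away from the origin. Its derivative in $s$ at $s=0$ is $1-M^2<0$. So it has a minimum with $s^*>0$, where $\mu_1=0$ and $\mu_2=M^{-2}$. The corresponding window has mass at least $1-M^{-2}$, and hence $F$ is regular. $\blacksquare$

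\subsection{Proof of Corollary~\ref{cor:fixed}}

Here $\sigma_n$ and the $\rho_j$ are of order $\sqrt n$, and $h\le\max_i\|\mathbf{x}_i\|^2/\sigma_n^2\to0$. For $j\in\CA$ we have $w_j=w_j^*+O_P(n^{-1/2})$. For $j\notin\CA$ we have $1/w_j=O_P(n^{-\gamma/2})$. Thus $\delta_n=o_P(1)$ and {\bf(W2)} holds. Theorem~\ref{th:main} gives the claims on $\hat\beta$ in (a).

Uniformly near $\tau^*$, both sides of equation \eqref{eq:tau} for $\hat\beta$ differ from their limits by $O_P(n^{-(\gamma\wedge1)/2})$. The limiting left side decreases there with slope bounded away from $0$. This gives the rate of $\hat\tau$.

For (b), condition {\bf(K)} holds by Proposition~\ref{pr:K}. Lemma~\ref{le:reg}(b) gives $(\hat a,\hat s)\to(a^*,s^*)$ in probability. Since $|\hat\pi-F_n(\hat W)|\le\Delta_n(8x)$, we also have $\hat\pi\to\pi^*$. The sum in \eqref{eq:disc} is at most $(n\Delta_n(8x))^{1/2}\|d\|$, so $\disc(\hat W)=o_P(n^{-1/2})$. This means that $(\hat a,\hat s)$ solves, up to $o_P(n^{-1/2})$, the empirical equations for
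\[
\Psi_{a,s}(e)=\Big(\psi\Big(\frac{e-a}s\Big),\ \frac12\psi\Big(\frac{e-a}s\Big)^2-\frac12\Big).
\]
This function is bounded, and Lipschitz in $(a,s)$ near $(a^*,s^*)$ uniformly in $e$. By regularity, its mean vanishes at $(a^*,s^*)$ and has there the nonsingular derivative $-H$. These are the hypotheses of Theorem~5.21 of \cite{vdV98}, which yields
\[
\sqrt n\,(\hat a-a^*,\hat s-s^*)=H^{-1}n^{-1/2}\sum_i\Psi_{a^*,s^*}(e_i)+o_P(1).
\]
Moreover $\disc(W^*)=O_P(n^{-1/2})=o_P(\eps_n)$. So Lemma~\ref{le:equi} lets us replace $W_0$ by $W^*$ in \eqref{eq:exp}, and
\[
\sqrt n\,(\hat\beta_\CA-\beta^*_\CA)=\frac{s^*}{\pi^*}V_{1,1}^{-1}\,n^{-1/2}\sum_i\mathbf{x}_{i,\CA}\,\psi\Big(\frac{e_i-a^*}{s^*}\Big)+o_P(1).
\]
The two sums are uncorrelated because the design is centered, and $\E\psi(T)^2=1$. Lindeberg's theorem concludes the proof. $\blacksquare$

\subsection{Proof of Theorem~\ref{th:sing}}

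Consider any minimizer of $Q$ under the constraints $\beta_{\CA^c}=0$ and $s\ge\eta$, where now $\eta\ge0$. Use the notation of Step~2 and put $u=\beta_\CA-\beta^*_\CA$. All bounds below are uniform over these minimizers. Since $\ip{v_\CA}u\ge\Omega(\beta)-\Omega(\beta^*)$,
\begin{equation}\label{eq:basic}
0\le\ip z{\tilde g-g}\le\Xi_0\|z\|+\frac{\lambda_n}2\big(\Omega(\beta^*)-\Omega(\beta)\big).
\end{equation}
Let $\Omega^*$ be the norm on $\R^\CA$ defined by the weights $w^*$. The assumptions give $\Omega=(1+o_P(1))\Omega^*$ uniformly on $\R^\CA$.

Suppose first that $\Omega(\beta)<\Omega(\beta^*)$, so that $\|u\|=O_P(1)$. Let $\tau_n$ and $v^n$ be optimal for $\beta^*$ in \eqref{eq:dual}. Then $\tau_n\to\tau^*$ in probability and $\Omega(\beta^*)-\Omega(\beta)\le-\ip{v_\CA^n}u$. Let $u^0$ be the projection of $u$ on $\ker V_{1,1}$. By {\bf(S)} and \eqref{eq:v}, with probability tending to $1$,
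\[
\ip{v_\CA^n}{u^0}=\frac1{L\tau_n}\sum_j(w_j-w_j^*)\beta_j^*u_j^0=O_P(1/\lambda_n).
\]
Moreover
\[
\|u-u^0\|\le C\|V_{1,1}u\|\le C\|z\|/\sqrt n+O_P(1/\lambda_n).
\]
Hence \eqref{eq:basic} gives $\ip z{\tilde g-g}\le O_P(1)(1+\|z\|)$. This inequality is immediate if $\Omega(\beta)\ge\Omega(\beta^*)$.

Applying Step~1 when $\|z\|\ge1$, we obtain $\|z\|\le O_P(1)\max(1,s)$ in all cases. At least $(1-M_0^{-2})n$ residuals are bounded by $Ms$, so
\[
q_n(1-M_0^{-2})\le2Ms+2\sqrt h\|z\| .
\]
It follows that $1/s=O_P(1)$ and $\|d\|=O_P(1)$. Steps~2 and~3 used {\bf(W1)} only to bound $d$. They therefore give $\hat\beta_{\CA^c}=0$ and $\hat s\le Cq_n$ with probability tending to $1$, and $\|X(\hat\beta-\beta^*)\|=O_P(1)$. By \eqref{eq:basic} and $\lambda_n\to\infty$,
\[
\Omega^*(\hat\beta_\CA)\le\Omega^*(\beta^*_\CA)+o_P(1),\qquad V_{1,1}(\hat\beta_\CA-\beta_\CA^*)=o_P(1).
\]

By compactness, consistency follows if $\beta_\CA^*$ is the only minimizer of $\Omega^*$ on $\beta_\CA^*+\ker V_{1,1}$. Let $v^*$ be given by \eqref{eq:v} for $(\beta^*,w^*,\tau^*)$. By {\bf(S)} it is orthogonal to the kernel. Take $u$ in the kernel with
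\[
\Omega^*(\beta_\CA^*+u)\le\Omega^*(\beta_\CA^*)=\ip{v^*}{\beta_\CA^*+u}.
\]
Then $\beta^*_\CA+u\neq0$, and $v^*$ is optimal for this vector too. On the set $\{j:|\beta_j^*|>L\tau^*\}$ we have $|v_j^*|>w_j^*$. So \eqref{eq:v} shows that $\beta_\CA^*+u$ is proportional to $\beta_\CA^*$ on this set. By {\bf(S)}, $u=0$. This proves consistency, and with it sign consistency.

Finally, $x\le\sqrt h\|d\|=O_P(\sqrt h)$ holds directly. So Steps~4 and~5 give \eqref{eq:final} with no condition on $\delta_n$. Multiply \eqref{eq:final} by $X_\CA^T/\sqrt n$. We have $X_\CA^T\hat g=\lambda_n\hat v_\CA/2=o_P(\sqrt n)$, and $X_\CA^TZ_n/\sqrt n\to_d\mathcal{N}(0,V_{1,1})$ by the Cram\'er--Wold device. $\blacksquare$

\subsection{Proofs of Propositions~\ref{pr:pilot} and~\ref{pr:ex}}

{\bf Proposition~\ref{pr:pilot}.} Put $\Lambda=12M\sqrt{n\log p}$, $u=\tilde\beta-\beta^*$ and $z=Xu$. As in \eqref{eq:kkt}, the minimizer gives a configuration $(z,a,s,g)$ with $g\in\CG$, $s(n-\|g\|^2)=0$ and $X^Tg\in\Lambda\,\partial\|\tilde\beta\|_1$. By Lemma~\ref{le:rank}, $\|X^T\tilde g\|_\infty\le\Lambda/2$ with probability at least $1-4p^{-1/8}$. On this event
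\[
0\le\ip z{\tilde g-g}\le\frac{3\Lambda}2\|u_\CA\|_1-\frac\Lambda2\|u_{\CA^c}\|_1 .
\]
So $z$ lies in the cone $\CT=\{Xu:\|u_{\CA^c}\|_1\le3\|u_\CA\|_1\}$. This cone satisfies
\[
\omega(\CT)\le\frac{4\sqrt{p_0}}{\kappa n}\,\E\|X^T\xi\|_\infty\le\frac{4\sqrt{2p_0\log2p}}{\kappa\sqrt n}\to0 .
\]
For $u\ne0$, Lemma~\ref{le:curv} gives $c\min(1,\|z\|_1/(ns))\le3\Lambda\sqrt{p_0}/(2\kappa n)$, which tends to $0$. Thus $\kappa\|u\|\le\|z\|_1/n\le Cs\sqrt{p_0\log p/n}$. Lemma~\ref{le:scale} gives $s\le Cq_n$. $\blacksquare$

\medskip
{\bf Proposition~\ref{pr:ex}.} The law $F_n$ does not depend on $n$, and $W^*=[-M,M]$ satisfies the hypotheses of Lemma~\ref{le:reg}. Together with Theorem~\ref{th:main}(i), this shows that
\[
u=(u_0,u_1,u_2):=\sqrt n\,\big(\hat a/\hat s,\ 1-1/\hat s,\ (\hat\beta-\beta^*)/\hat s\big)=o_P(\sqrt n).
\]
The $i$th residual divided by $\hat s$ is $e_i-l_i/\sqrt n$, where $l_i=u_0+u_1e_i+u_2x_i$. So, with probability tending to $1$, $\hat g_i=e_i-k_i/\sqrt n$. Here $k_i=l_i$ if $e_i=\pm b$, $k_i=\max(l_i,0)$ if $e_i=M$, and $k_i=\min(l_i,0)$ if $e_i=-M$.

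Let $G(u)$ be the average of $k^2/2$ over the eight possible pairs $(e,x)$. Each pair has frequency $1/8+o_P(1)$. Put $Z=n^{-1/2}\sum_ix_ie_i$, which tends in law to $\mathcal{N}(0,1)$. Since $\sum_ie_i=0$ and $\sum_ie_i^2=n$, the conditions $\sum_i\hat g_i=0$, $\|\hat g\|^2=n$ and $\sum_ix_i\hat g_i=O(1)$ become
\[
\nabla G(u)=(0,0,Z)+o_P(1+\|u\|).
\]
The four pairs with $e=\pm b$ make $G$ strongly convex. So $u$ is within $o_P(1)$ of the solution of $\nabla G=(0,0,Z)$. Substitution shows that this solution is
\[
u_0=0,\qquad u_1=-\frac{M|u_2|}{2b^2+M^2},\qquad u_2=\frac{4b^2+2M^2}{3b^2+M^2}\,Z .
\]
When $Z\neq0$, two of the four pairs with $e=\pm M$ lie strictly inside the quadratic zone at this solution, and two lie strictly outside. Hence $\hat\pi\to3/4$. The statistic equals $\hat\pi u_2$, and $b^2=2-M^2$ gives the result. $\blacksquare$

\subsection{Technical lemmas}\label{ss:lemmas}

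We keep the notation of Section~\ref{ss:main}. The $\xi_i$ are independent random signs. The symmetrization, L\'evy and contraction inequalities are Lemma~6.3, Proposition~2.3 and Theorem~4.12 of \cite{LT91}.

\subsubsection{Sums along the ranks}

\begin{lemma}\label{le:rank}
Let $v_1,\dots,v_n$ be deterministic vectors with zero sum in a finite-dimensional normed space. Let $S_k$ be the sum of the $v_i$ over the $k$ lowest ranks. Put $S^*=\max_k\|S_k\|$ and $B^2=\sum_i\|v_i\|^2$.
\begin{itemize}
\item[(a)] If $\Phi\ge0$ is convex and nondecreasing, then $\E\Phi(S^*)\le2\E\Phi(2\|\sum_i\xi_iv_i\|)$. In particular $\E S^{*2}\le8B^2$ for a Euclidean norm, and $\PP[S^*>tB]\le4\exp(-t^2/8)$ for real $v_i$.
\item[(b)] For a Euclidean norm and $l+m\le n$, $\E\max_{k\le m}\|S_{l+k}-S_l\|^2\le16B^2m/n$.
\item[(c)] If $f\in[-M,M]^n$ is nondecreasing along the ranks, then $\|\sum_if_iv_i\|\le2MS^*$, and $\|\sum_{i\in J}f_iv_i\|\le4MS^*$ for every block $J$.
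\end{itemize}
\end{lemma}

{\bf Proof.} (a) We have $S^*=\sup_t\|\sum_iv_i(\one\{U_i\le t\}-t)\|$. Symmetrize, and then apply L\'evy's inequality given the $U_i$. For real $v_i$ this yields $\E\exp(uS^*)\le4\exp(2u^2B^2)$ for $u>0$, whence the tail bound.

(b) By exchangeability we may take $l=0$. For $m>n/2$ use (a). For $m\le n/2$, apply Doob's inequality to the martingale $S_k/(n-k)$, and use $\E\|S_m\|^2\le B^2m/n$.

(c) Sum by parts. $\blacksquare$

\subsubsection{Curvature and size of the scale}

The next lemma replaces all assumptions on the shape of the error law. Its probabilistic part follows the small-ball method \cite{Men15}. For a set $\CT\subset\R^n$ put $\omega(\CT)=\E\sup_{z\in\CT\setminus\{0\}}|\ip\xi z|/\|z\|_1$.

\begin{lemma}\label{le:curv}
Let $\CT=-\CT$ be a deterministic cone of vectors with zero sum, such that $\omega(\CT)\to0$. There is $c>0$, depending only on $M_0$, with the following property. With probability tending to $1$, every configuration with $z\in\CT\setminus\{0\}$ satisfies
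\[
\ip z{\tilde g-g}\ge c\,\|z\|_1\min\Big(1,\frac{\|z\|_1}{ns}\Big),
\]
where the minimum equals $1$ if $s=0$.
\end{lemma}

{\bf Proof.} Multiplying $e,z,a,s$ by the same positive number changes neither ranks nor scores. So we may assume $\|z\|_1=n$. Put $m=(1+M_0)/2$, $\theta=1-m^{-2}$ and $N=\lceil17/\theta\rceil$. Divide $[0,1]$ into $N$ cells of equal length, and let $\varphi(t)=(t-1/4)_+$.

Since $z$ has zero sum, $\sum_i(z_i)_+=n/2$, and so $\sum_i\varphi(z_i)\ge n/4$. For a cell $I$, symmetrization and contraction give
\[
\E\sup_{z\in\CT,\ \|z\|_1=n}\Big|\sum_i\Big(\one\{U_i\in I\}-\frac1N\Big)\varphi(z_i)\Big|\le4n\,\omega(\CT).
\]
Hence, with probability tending to $1$, every cell contains at most $2n/N$ of the $U_i$, and
\begin{equation}\label{eq:cell}
\sum_{i:\,U_i\in I}\varphi(z_i)\ge\frac n{8N}\qquad\text{for all cells $I$ and all such $z$.}
\end{equation}

The rest is deterministic. Put $k=\min(M_0-m,1/(8s))$, and recall that all the terms $z_i(\tilde g_i-g_i)$ are nonnegative. Since $\|g\|^2\le n$, at least $\theta n$ indices have $|g_i|\le m$. These indices satisfy $|e_i-a-z_i|\le ms$. If half of them have $|z_i|\ge1/8$, then $|\tilde g_i-g_i|\ge k$ for each of those, and $\ip z{\tilde g-g}\ge\theta nk/16$.

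Otherwise, at least $\theta n/2$ indices have $|e_i-a|\le ms+1/8$. By symmetry, since \eqref{eq:cell} also holds for $-z$, we may assume that the block
\[
\{i:0\le e_i-a\le ms+1/8\}
\]
has at least $\theta n/4>4n/N$ elements. It then meets three cells, so it contains all the indices of some cell $I$. Take such an index with $z_i>1/4$.

If $s=0$, then $g_i=-M$ and $\tilde g_i\ge0$. If $s>0$, put $t=\min((e_i-a)/s,m)\in[0,m]$. Then $\tilde g_i\ge t$ and $g_i\le\psi(t-1/(8s))$. In both cases $\tilde g_i-g_i\ge k$. So \eqref{eq:cell} gives $\ip z{\tilde g-g}\ge nk/(8N)$. $\blacksquare$

\begin{lemma}\label{le:scale}
There are $c,C>0$, depending only on $M_1$ and $t_1$, with the following property. Every configuration with $s>0$, $\sum_ig_i=0$, $\|g\|^2=n$ and $\|z\|_1\le cns$ satisfies $s\le Cq_n$.
\end{lemma}

{\bf Proof.} Put $\eta=\|z\|_1/(ns)\le1$. The mean of $\tilde g$ is at most $\eta$ in absolute value, and its mean square is at least $1-2M\eta$. On some set of $tn$ indices, with $t\ge t_1$, the vector $\tilde g$ varies by at most $q_n/s$. Its mean $b$ on that set satisfies $t|b|\le(1-t)M+\eta$. Therefore
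\[
1-2M\eta\le tb^2+\frac{q_n^2}{s^2}+(1-t)M^2\le\frac{1-t}tM^2+\frac{q_n^2}{s^2}+C\eta .
\]
Since $(1-t_1)M_1^2/t_1<1$, the ratio $q_n/s$ is bounded below when $\eta$ is small. $\blacksquare$

\subsubsection{Comparison of windows}

For an arbitrary law, location and scale need not be stable functions of $(\mu_1,\mu_2)$. The next lemma shows that the scores are stable nevertheless, and that the windows are nested.

\begin{lemma}\label{le:win}
Let $F$ be any law, let $W,W'$ be windows, and put $m_k=\mu_k(W)-\mu_k(W')$.
\begin{itemize}
\item[(a)] $\int(Y_W-Y_{W'})^2dF\le|m_2|+2|m_1|$.
\item[(b)] If $m_2>2|m_1|$, then $W\subset W'$.
\item[(c)] If $x\in W$, then $D_F(x)\ge\mu_2(W)-2|\mu_1(W)|$. If $x\notin W'$, then $D_F(x)\le\mu_2(W')+2|\mu_1(W')|$.
\end{itemize}
\end{lemma}

{\bf Proof.} The value $Y_W(x)$ is nonincreasing in each endpoint of $W$. So, if neither window contains the other, $Y_W-Y_{W'}$ has constant sign. Then $\int|Y_W-Y_{W'}|dF=|m_1|$, and both the integral in (a) and $|m_2|$ are at most $2|m_1|$.

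Suppose now that $W\subset W'$. The affine parts of $Y_W$ and $Y_{W'}$ take a common value $b\in[-1,1]$ at some $x_0\in W$. At every point, $Y_{W'}$ lies between $b$ and $Y_W$. Thus
\begin{equation}\label{eq:cross}
0\le(Y_W-Y_{W'})^2\le(Y_W-b)^2-(Y_{W'}-b)^2 ,
\end{equation}
and the right side has integral $m_2-2bm_1$. This proves (a) for nested windows. Exchanging the windows, it also shows that $m_2\le2|m_1|$ when $W'\subset W$. So (b) holds.

The first claim in (c) is the definition of $D_F$. For the second, no window containing $x$ is contained in $W'$, and (b) gives the bound. $\blacksquare$

\begin{lemma}\label{le:equi}
Let $0<\eta<1-M_0^{-2}$ and $\CW=\{W:\disc(W)<\eta\}$. Write $Y_W(e)$ for the vector $(Y_W(e_i))_{i\le n}$. If $\CW$ is not empty, then
\[
\E\Big[\sup_{W,W'\in\CW}\|\Pi(Y_W(e)-Y_{W'}(e))\|^2\ \Big|\ \CF\Big]\le Cr\,(\eta+\Delta_n(\eta)).
\]
\end{lemma}

{\bf Proof.} Every $W\in\CW$ contains the medians of $F_n$. Otherwise $Y_W$ would equal $1$, or $-1$, on half of the sample. This would give $\int(1\pm Y_W)^2dF_n\ge2$, contradicting $\mu_2+2|\mu_1|<1$. So the union and the intersection of the windows of $\CW$ are intervals. Outside the union, all the $Y_W$ agree.

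The errors that lie in the union but not in the intersection form at most two blocks, whose ranks are $\CF$-measurable. By Lemma~\ref{le:win}(c), their total size is at most $n\Delta_n(\eta)$. On each block, $Y_W(e)$ is monotone and bounded by $1$. Summation by parts and Lemma~\ref{le:rank}(b), applied to the $\phi_i$, bound their contribution by $Cr\Delta_n(\eta)$.

Let $J$ be the block of errors in the intersection. The vector $(Y_W(e)-Y_{W'}(e))\one_J$ belongs to the span of $\one_J$ and $e\one_J$. By Lemma~\ref{le:win}(a), its squared norm is at most $2n\eta$. This span has an orthonormal basis of at most two vectors, each of which is, given $\CF$, a uniform permutation of a fixed unit vector. Such a vector $f$ satisfies $\E[\|\Pi f\|^2\mid\CF]\le r/(n-1)$, because $\Pi\one=0$. So $J$ contributes at most $Cr\eta$. $\blacksquare$

\begin{lemma}\label{le:reg}
Fix $M$ and $F$. Let $W^*=[a^*-c^*,a^*+c^*]$ satisfy $\mu_1=0$ and $\mu_2=M^{-2}$ under $F$, and have two points of the support of $F$ in its interior.
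\begin{itemize}
\item[(a)] There is $k>0$ with the following property. For all small $t>0$, there are windows $W_{-t}\subset W^*\subset W_t$, of half-lengths $c^*-t$ and $c^*+t$, such that under $F$
\[
\mu_1(W_{\pm t})=0,\qquad \mu_2(W_{-t})\ge M^{-2}+kt,\qquad \mu_2(W_t)\le M^{-2}-kt .
\]
\item[(b)] Suppose that the assumptions of Theorem~\ref{th:main}(i) hold, and that the Kolmogorov distance from $F_n$ to $F$ is $o_P(1)$. Then $(\hat a,M\hat s)\to(a^*,c^*)$ in probability.
\end{itemize}
\end{lemma}

{\bf Proof.} (a) Consider the two windows of the required length that share with $W^*$ its left endpoint and its right endpoint, respectively. By monotonicity in the endpoints, one has $\mu_1\ge0$ and the other $\mu_1\le0$. Some intermediate translate has $\mu_1=0$, and it is nested with $W^*$.

Now take two nested windows with $\mu_1=0$ and half-lengths $c<c'$. By \eqref{eq:cross}, the difference of their second moments is at least $(c^{-2}-c'^{-2})\int_W(x-x_0)^2dF$, where $W$ is the inner window. For small $t$, $W$ contains fixed neighbourhoods of the two support points. The integral is therefore bounded below uniformly in $x_0$.

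(b) Fix a small $t>0$. On $\{\hat s>0\}$, the first bound in \eqref{eq:step1} gives $\disc(\hat W)=o_P(1)$. Lemma~\ref{le:win}(b), applied to $F_n$, then gives $W_{-t}\subset\hat W\subset W_t$ with probability tending to $1$.

On $\{\hat s=0\}$ we have $z=0$ by \eqref{eq:step1}. Replace the $\hat g_i$ with $e_i=\hat a$ by their average. The resulting vector equals $MY_W(e)$ for arbitrarily short windows $W$. Under $F_n$, these windows satisfy $\mu_1=0$ and $\mu_2\le M^{-2}$. Outside an event of vanishing probability, Lemma~\ref{le:win}(b) would give $W_{-t}\subset W$, which is impossible. Hence $\PP[\hat s=0]\to0$. $\blacksquare$

\end{document}
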